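# A Critical Fusion Depth for Unimodal Bias in Deep Linear Classifiers on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A jointly trained multimodal network often learns one modality long before the other. Zhang, Latham and Saxe (2024) computed the length of this unimodal phase in deep linear networks from the correlation matrices of the data, and argued that their square-loss answer also holds for logistic loss. We show that under logistic loss the correlation matrices do not even determine its order of magnitude, and we find the law that applies when each modality linearly separates the classes.

Take depth $L$, fusion at layer $L_f\ge3$, and gradient flow from almost any initialization scaled by $u_0\to0$. Suppose the label-signed modalities are independent and light-tailed, and each has mass of order $s^\alpha$ within distance $s$ of any hyperplane through the origin. Gaussians have $\alpha=1$. We prove matching lower and upper bounds showing that the phase lasts
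$$\Theta\Big(u_0^{-(L_f-2)(\alpha L+2)/(L-L_f+2)}\Big).$$
The ratio of the two learning times therefore tends to one below the critical fusion depth $2+(L-2)/(1+\alpha)$ and diverges above it. If instead the modalities are bounded and each has a positive margin, the bias is permanent for every $L_f\ge3$, however the samples are reweighted after the first modality is learned.

## 1 Introduction

Multimodal classifiers often come to depend on one input stream and neglect the others (Wang et al., 2020; Peng et al., 2022). How long this lasts depends on the layer at which the streams are fused.

Zhang et al. (2024) made this dependence quantitative for deep linear networks with square loss. Let $t_{\rm A}$ and $t_{\rm B}$ be the times at which the first and second modalities are learned. For $3\le L_f\le L$, their leading-order calculation, which uses a rank-one ansatz, gives
$$\frac{t_{\rm B}}{t_{\rm A}}=1+C\,u_0^{L-L_f},\tag{1}$$
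where $C$ depends on the depths and the correlation matrices. As $u_0\to0$, this ratio stays bounded for late fusion and tends to one for every intermediate fusion layer. Their Appendix D.4 states that the quantitative results extend to logistic loss, and supports this with two-layer simulations.

That extension matters because classifiers are usually trained with cross-entropy. We determine how far it can fail in a basic multi-view setting, where either modality suffices to classify the data. The first modality then never settles at a saddle. Its weights keep growing, which shrinks the error signal available to the second modality. The shared layers grow too, which amplifies that signal. The balance between these effects depends on the fusion depth and on how much data lies near the decision boundary.

Our contributions, all for data separated by each modality, are these. (i) For $3\le L_f\le L$ and independent signed modalities with margin exponent $\alpha$, we determine the duration up to constant factors and obtain a critical fusion depth. For Gaussian modalities it is $L/2+1$. (ii) For $L_f\ge3$ and bounded modalities with positive margins, we prove that the bias is permanent, even under a large class of later interventions. (iii) We realize all these behaviors with identical correlation matrices. (iv) For two-layer late fusion, we give a four-point dataset on which the predicted duration is of order $\ln(1/u_0)$ and the true duration is $\exp(\Theta(1/u_0))$. The results hold at all widths and for almost every initial direction, with no balancing or rank-one ansatz.

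### 1.1 Related Work

The closest work is Zhang et al. (2024), whose architecture and time ratio we use. Huang et al. (2022) prove that modalities compete in two-layer late fusion classifiers. The suppression of one feature by another under cross-entropy is known as gradient starvation (Tachet et al., 2018; Pezeshki et al., 2021). These three classification papers do not treat fusion depth.

On finite separable datasets, deep diagonal networks approach stationary points of a sparsity-inducing margin problem (Gunasekar et al., 2018), and the limit need not maximize the margin (Vardi et al., 2022). Depth above two sharpens incremental learning (Gissin et al., 2020), and importance weights have little lasting effect on separable data (Byrd and Lipton, 2019). These results make our permanence theorem plausible for late fusion. Moroshko et al. (2020) relate training accuracy to large initialization scales in diagonal networks. Our critical depth comes from shared post-fusion layers and a vanishing margin, and we know of no earlier result of this kind.

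Several tools are borrowed. The conservation laws are those of Arora et al. (2018) and Du et al. (2018), and Lemma 2 is the alignment argument of Ji and Telgarsky (2019). We treat early training as gradient ascent on a correlation function, as in Kumar and Haupt (2025). Lemma 3 adapts the perceptron potential (Novikoff, 1962). The margin exponent follows Mammen and Tsybakov (1999); see Frei et al. (2021) for its use with gradient descent.

## 2 Problem Setup

### 2.1 Multimodal Data

A sample consists of vectors $x_{\rm A},x_{\rm B}$ and a label $y\in\{\pm1\}$. Brackets $\langle\cdot\rangle$ average over the data distribution, which may be a finite training set. For $M\in\{{\rm A},{\rm B}\}$ put
$$z_M=yx_M,\qquad \mu_M=\langle z_M\rangle,\qquad \Sigma_M=\langle x_Mx_M^\top\rangle,\qquad \Sigma_{\rm BA}=\langle x_{\rm B}x_{\rm A}^\top\rangle .$$
The quantities $\mu_M,\Sigma_M,\Sigma_{\rm BA}$ are the correlation matrices. All our theorems assume:

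- **Separability.** For each $M$, $\langle e^{2\|x_M\|}\rangle<\infty$, and some unit vector $v_M$ satisfies $v_M\cdot z_M>0$ almost surely.

Individual results also use some of the following.

- **Independence.** The vectors $z_{\rm A}$ and $z_{\rm B}$ are independent.
- **Margin exponent $\alpha>0$.** There are $c,C>0$ with $cs^\alpha\le\Pr(|n\cdot x_M|\le s)\le Cs^\alpha$ for both $M$, all unit vectors $n$, and $0<s\le1$.
- **Hard margin.** For both $M$, $x_M$ is bounded and $v_M\cdot z_M$ is bounded away from zero.

Our main example is the **Gaussian model**. Each $x_M$ is a nondegenerate centered Gaussian of any dimension. The two are coupled so that $y=\operatorname{sign}(v_{\rm A}\cdot x_{\rm A})=\operatorname{sign}(v_{\rm B}\cdot x_{\rm B})$, and they are independent given $y$. This model satisfies separability and independence, and has $\alpha=1$. With scalar modalities every $\alpha>0$ occurs.

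### 2.2 Multimodal Fusion Linear Network

The network computes $\hat y=w_{\rm A}\cdot x_{\rm A}+w_{\rm B}\cdot x_{\rm B}$, where
$$w_M^\top=W^L\cdots W^{L_f+1}\,W_M^{L_f}\cdots W_M^1 .$$
The widths are arbitrary and fixed. Late fusion is the case $L_f=L$. We write $\theta$ for all weights and $\theta_M$ for the pre-fusion weights of modality $M$. All norms are Euclidean or Frobenius.

### 2.3 Gradient Descent Dynamics

Let $\ell(m)=\ln(1+e^{-m})$ and $\psi=-\ell'$. Gradient flow on $\mathcal L=\langle\ell(y\hat y)\rangle$ is
$$\dot\theta=\nabla_\theta\,(w_{\rm A}\cdot e_{\rm A}+w_{\rm B}\cdot e_{\rm B}),\qquad e_M=\langle\psi(y\hat y)\,z_M\rangle,\tag{2}$$
where $e_{\rm A},e_{\rm B}$ are held fixed in the differentiation. We start from $\theta(0)=u_0\theta_0$ and let $u_0\to0$. A statement for almost every $\theta_0$ holds with probability one under Gaussian initialization.

The weights have no plateau on separable data, so we define $t_M$ as the first time at which $\|w_M\|=1$. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ refer to sufficiently small $u_0$. Their constants may depend on the data, the architecture and $\theta_0$, but not on $u_0$ or $t$.

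## 3 Two-Layer Multimodal Linear Networks

For $L=L_f=2$, the formula of Zhang et al. (2024) is
$$\frac{t_{\rm B}}{t_{\rm A}}=1+\frac{\|\mu_{\rm A}\|-\|\mu_{\rm B}\|}{\|\mu_{\rm B}-\Sigma_{\rm BA}\Sigma_{\rm A}^{-1}\mu_{\rm A}\|}.\tag{3}$$
Section 3.1 explains why it can match logistic simulations. Section 3.2 shows how it fails on separable data.

### 3.1 Loss Landscape

At the origin $e_M=\mu_M/2$, which is half its square-loss value. For (3) to carry over, the same factor is needed at the unimodal saddle.

Set separability aside for a moment, and suppose the conditional mean of $x_{\rm B}$ given $x_{\rm A}$ is linear. Since $y\psi(y\hat y)=\frac12(y-\tanh(\hat y/2))$, at any point with $w_{\rm B}=0$ we have
$$e_{\rm B}-\Sigma_{\rm BA}\Sigma_{\rm A}^{-1}e_{\rm A}=\tfrac12\big(\mu_{\rm B}-\Sigma_{\rm BA}\Sigma_{\rm A}^{-1}\mu_{\rm A}\big).$$
At a saddle with $e_{\rm A}=0$, this supplies the required factor. The jointly Gaussian inputs simulated by Zhang et al. have linear conditional means.

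Under separability, $v_{\rm A}\cdot e_{\rm A}>0$ everywhere, so no such saddle exists.

### 3.2 Duration of the Unimodal Phase

**Theorem 1.** Let $L=L_f=2$. Assume scalar modalities, separability and independence, with signs chosen so that $z_M>0$, and let $\mu_{\rm A}>\mu_{\rm B}$. For almost every $\theta_0$, $t_{\rm A}=(2/\mu_{\rm A})\ln(1/u_0)+O(1)$, and the following hold.

(a) With margin exponent $\alpha$, $\;t_{\rm B}\asymp\ln^{1+\alpha}(1/u_0)$.

(b) If $z_{\rm A}$ takes finitely many values, the least being $z_{\min}$, then $\ln t_{\rm B}\asymp u_0^{-2z_{\min}(1/\mu_{\rm B}-1/\mu_{\rm A})}$.

The proof is in Appendix B. As an example, take the four samples
$$(x_{\rm A},x_{\rm B},y)=\pm(1,1,1),\ \pm(3,1,1).$$
They are centered and have full-rank covariance. Formula (3) gives $t_{\rm B}/t_{\rm A}=6$. By Theorem 1, $t_{\rm A}=\ln(1/u_0)+O(1)$ and $t_{\rm B}=\exp(\Theta(1/u_0))$.

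## 4 Deep Multimodal Linear Networks

We now take $3\le L_f\le L$. For almost every $\theta_0$, the same modality is learned first for all small $u_0$ (Lemma 8). It may depend on $\theta_0$, and we call it A.

### 4.1 Duration of the Unimodal Phase

**Theorem 2.** Let $3\le L_f\le L$. Assume separability, independence and margin exponent $\alpha$. For almost every $\theta_0$,
$$t_{\rm A}\asymp u_0^{2-L},\qquad t_{\rm B}-t_{\rm A}\asymp u_0^{-\frac{(L_f-2)(\alpha L+2)}{L-L_f+2}}.\tag{4}$$
At time $t_{\rm B}$,
$$\|w_{\rm A}\|\asymp u_0^{-\frac{L(L_f-2)}{L-L_f+2}},\qquad \mathcal L\asymp\|w_{\rm A}\|^{-\alpha}.\tag{5}$$
If independence is replaced by boundedness of the inputs, the estimate for $t_{\rm A}$ and the lower bound on $t_{\rm B}-t_{\rm A}$ still hold.

The proof is in Appendix C, and its outline is as follows. When the layers on the path of A have norm $u$, the time elapsed since $t_{\rm A}$ is of order $u^{\alpha L+2}$. The error signal for B is then of order $u^{-\alpha L}$, and the shared layers multiply it by $u^{L-L_f}$. The accumulated signal is thus of order $u^{L-L_f+2}$. Branch B leaves its initial scale when this reaches order $u_0^{2-L_f}$.

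Dividing the estimates in (4) gives the critical depth.

**Corollary 1.** Assume separability, independence and margin exponent $\alpha$. For $3\le L_f\le L$ and almost every $\theta_0$,
$$\frac{t_{\rm B}}{t_{\rm A}}-1\asymp u_0^{\frac{(1+\alpha)L\,(L_*-L_f)}{L-L_f+2}},\qquad L_*=2+\frac{L-2}{1+\alpha}.$$
The time ratio tends to one if $L_f<L_*$ and to infinity if $L_f>L_*$. If $L_f=L_*$, it stays bounded away from both.

In the Gaussian model, $L_*=L/2+1$. Late fusion then has a unimodal phase of order $u_0^{-(L^2-4)/2}$, with an exponent quadratic in depth. For $L=6$, the order of $t_{\rm B}/t_{\rm A}-1$ is:

| | $L_f=3$ | $L_f=4$ | $L_f=5$ | $L_f=6$ |
|---|---|---|---|---|
| Formula (1) | $u_0^{3}$ | $u_0^{2}$ | $u_0$ | $1$ |
| Logistic loss, Gaussian model | $u_0^{12/5}$ | $1$ | $u_0^{-4}$ | $u_0^{-12}$ |

Formula (1) can also overestimate the duration. By (4), it does so when $\alpha<1-L_f/L$.

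A global learning-rate schedule only reparametrizes time, so it cannot change (5). Under any such schedule, B is learned only after the loss has fallen to a fixed power of $u_0$.

### 4.2 Permanent Unimodal Bias

As $\alpha\to\infty$, the critical depth falls to two and the exponent in (4) diverges. With a hard margin, the bias never ends.

**Theorem 3.** Let $3\le L_f\le L$, and assume separability with a hard margin. For almost every $\theta_0$ there are $c,C>0$ such that the following holds for all small $u_0$. Run (2) until $t_{\rm A}$, and afterwards allow two changes:

- replace $e_M$ by $\langle\pi_t(x,y)z_M\rangle$, for any integrable sample weights $\pi_t\ge0$ common to both modalities;
- multiply the velocity of $\theta_{\rm B}$ by any factor $\beta_t\in[0,\,c\,u_0^{2-L_f}]$.

Then every absolutely continuous solution satisfies, for all $t\ge t_{\rm A}$ in its interval of existence,
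$$\|\theta_{\rm B}\|\le Cu_0,\qquad \|w_{\rm B}\|\le Cu_0^{L_f}\|w_{\rm A}\|.$$

The proof is in Appendix D. It does not use independence, and B may have a much larger margin than A. The sample weights cover continued logistic training, a switch to any smooth decreasing loss of the margin, adaptive reweighting, and global learning-rate schedules.

Almost every finite sample from the Gaussian model has a hard margin. For any fixed sample size, however large compared with the dimension, a small enough initialization therefore gives permanent bias. Neither overparameterization nor collinearity is needed.

### 4.3 The Role of the Correlation Matrices

**Corollary 2.** Let $3\le L_f\le L$. Fix positive means and positive variances for scalar $z_{\rm A},z_{\rm B}$. There are centered distributions with these moments, all with the same correlation matrices and full-rank covariance, that realize (4) for every $\alpha>0$ and also realize the permanent bias of Theorem 3.

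*Proof.* Take $z_{\rm A},z_{\rm B}$ independent and $y$ an independent fair sign. The means and variances then fix all correlation matrices, and the covariance has full rank. Any positive mean and variance are attained by a two-point law on $(0,\infty)$, which has a hard margin. For exponent $\alpha$, mix in a small amount of the density $\alpha s^{\alpha-1}$ on $(0,1)$, and adjust the two-point law to restore the moments. ∎

## 5 Discussion

On separable data, the length of the unimodal phase depends on the lower tail of the margin distribution, which correlation matrices do not record. No change to the constant in (1) can therefore extend it to logistic loss in general.

The advice of Zhang et al. (2024) to fuse earlier survives, since the exponent in (4) increases with $L_f$. Corollary 1 says how early fusion must be for the delay to be negligible compared with $t_{\rm A}$. Theorem 3 limits remedies that reweight samples. It does not cover auxiliary unimodal losses or modality dropout, which give the branches different error signals.

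Our results concern linear networks, gradient flow and exact separability. We do not treat $L_f=1$ or $L_f=2<L$. The upper bound in Theorem 2 uses independence, and we leave the dependent case open.

## References

- Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- Byrd, J. and Lipton, Z. What is the effect of importance weighting in deep learning? ICML, 2019.
- Du, S., Hu, W., and Lee, J. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- Fenichel, N. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31, 1979.
- Frei, S., Cao, Y., and Gu, Q. Agnostic learning of halfspaces with gradient descent via soft margins. ICML, 2021.
- Gissin, D., Shalev-Shwartz, S., and Daniely, A. The implicit bias of depth: How incremental learning drives generalization. ICLR, 2020.
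- Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.
- Huang, Y. et al. Modality competition: What makes joint training of multi-modal network fail in deep learning? (Provably). ICML, 2022.
- Ji, Z. and Telgarsky, M. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.
- Kumar, A. and Haupt, J. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. *JMLR* 26, 2025.
- Lee, J. et al. First-order methods almost always avoid strict saddle points. *Math. Programming* 176, 2019.
- Łojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- Mammen, E. and Tsybakov, A. Smooth discrimination analysis. *Ann. Statist.* 27, 1999.
- Moroshko, E. et al. Implicit bias in deep linear classification: Initialization scale vs training accuracy. NeurIPS, 2020.
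- Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- Peng, X. et al. Balanced multimodal learning via on-the-fly gradient modulation. CVPR, 2022.
- Pezeshki, M. et al. Gradient starvation: A learning proclivity in neural networks. NeurIPS, 2021.
- Tachet, R. et al. On the learning dynamics of deep neural networks. arXiv:1809.06848, 2018.
- Vardi, G., Shamir, O., and Srebro, N. On margin maximization in linear and ReLU networks. NeurIPS, 2022.
- Wang, W., Tran, D., and Feiszli, M. What makes training multi-modal classification networks hard? CVPR, 2020.
- Zhang, Y., Latham, P. E., and Saxe, A. Understanding unimodal bias in multimodal deep linear networks. ICML, 2024. arXiv:2312.00935.

# Appendix

## A Error Signals under Logistic Loss

Write $m_M=w_M\cdot z_M$, $m=m_{\rm A}+m_{\rm B}$, $r=\|w_{\rm A}\|$ and $G=\langle\psi(m_{\rm A})\rangle$.

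**Lemma 1.** Assume separability, and either independence or bounded inputs. If $\|w_{\rm B}\|\le1$, then $\|e_{\rm B}\|\lesssim G$. Under independence, also
$$v_{\rm B}\cdot e_{\rm B}\gtrsim G,\qquad e_{\rm B}=G\big(\mu_{\rm B}+O(\|w_{\rm B}\|)\big).\tag{6}$$
In either case, with margin exponent $\alpha$, $\|w_{\rm B}\|\le1$ and $r\ge r_0$ for a fixed $r_0\in(0,1]$,
$$r^{-\alpha}\lesssim G\lesssim\mathcal L\lesssim r\|e_{\rm A}\|,\qquad w_{\rm A}\cdot e_{\rm A}\lesssim r^{-\alpha}.\tag{7}$$

*Proof.* Since $|(\ln\psi)'|\le1$,
$$e^{-\|w_{\rm B}\|\|z_{\rm B}\|}\le\frac{\psi(m)}{\psi(m_{\rm A})}\le e^{\|w_{\rm B}\|\|z_{\rm B}\|}.\tag{8}$$
In each average, the factor involving $z_{\rm B}$ is either bounded or independent of the rest. This gives the claims about $e_{\rm B}$. Since $\psi\le\ell$, it also gives $G\lesssim\mathcal L$.

Next, $G\ge\psi(1)\Pr(|m_{\rm A}|\le r_0)\gtrsim r^{-\alpha}$. For every unit $n$ and $R>0$,
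$$\langle e^{-R|n\cdot x_{\rm A}|}\rangle=\int_0^\infty e^{-s}\Pr(|n\cdot x_{\rm A}|\le s/R)\,ds\lesssim R^{-\alpha}.$$
Discarding samples with $m_{\rm A}<0$ and using $\psi(m)\le\ell(m)\le e^{-m}$, we get
$$w_{\rm A}\cdot e_{\rm A}\lesssim\langle|m_{\rm A}|e^{-|m_{\rm A}|}\rangle\lesssim\langle e^{-|m_{\rm A}|/2}\rangle\lesssim r^{-\alpha}.$$
Likewise $\mathcal L(Rv_{\rm A},w_{\rm B})\lesssim R^{-\alpha}$. For $R=Kr$ with $K$ a large constant, this is at most half of $\mathcal L=\mathcal L(w_{\rm A},w_{\rm B})$. Convexity then gives $\mathcal L/2\le e_{\rm A}\cdot(Rv_{\rm A}-w_{\rm A})\le(K+1)r\|e_{\rm A}\|$. ∎

## B Two-Layer Late Fusion Linear Network

We prove Theorem 1. Both $e_M$ are positive. Let $I_M=\int_0^te_M\,dt$. By (2), the vectors $W_M^1\pm W_M^{2\top}$ are multiplied by $e^{\pm I_M}$. Hence
$$w_M=u_0^2\big(P_Me^{2I_M}-Q_Me^{-2I_M}\big),$$
where $Q_M\ge0$, and $P_M>0$ for almost every $\theta_0$. Thus $w_M$ increases and equals one when $I_M=\ln(1/u_0)+O(1)$. Up to that time, $\int|w_M|\,dI_M=O(1)$.

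Until either modality is learned, $e_M\asymp1$ and $e_M=\mu_M/2+O(|w_{\rm A}|+|w_{\rm B}|)$. So $I_M=\mu_Mt/2+O(1)$. This gives $t_{\rm A}$, and shows that $I_{\rm B}$ must still increase by
$$(1-\mu_{\rm B}/\mu_{\rm A})\ln(1/u_0)+O(1).\tag{9}$$
After $t_{\rm A}$ we have $r\ge1$, $\dot r\asymp re_{\rm A}$, and $I_{\rm A}-I_{\rm A}(t_{\rm A})=\frac12\ln r+O(1)$.

(a) Until $t_{\rm B}$, Lemma 1 gives $e_{\rm A}\asymp r^{-\alpha-1}$ and $e_{\rm B}\asymp r^{-\alpha}$. So $\dot I_{\rm B}\asymp\dot r\asymp r^{-\alpha}$. By (9), $r(t_{\rm B})\asymp\ln(1/u_0)$, and $t_{\rm B}-t_{\rm A}\asymp r(t_{\rm B})^{1+\alpha}$.

(b) Until $t_{\rm B}$, inequality (8) and independence give $e_{\rm A}\asymp e_{\rm B}\asymp G\asymp e^{-z_{\min}r}$. They also give, for some $c>0$,
$$e_{\rm A}=z_{\min}G\big(1+O(|w_{\rm B}|+e^{-cr})\big).$$
Together with (6),
$$\Big|e_{\rm B}-\frac{\mu_{\rm B}}{z_{\min}}e_{\rm A}\Big|\lesssim|w_{\rm B}|e_{\rm B}+e^{-cr}e_{\rm A}.$$
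The right side has a bounded time integral. So $I_{\rm B}-I_{\rm B}(t_{\rm A})=\frac{\mu_{\rm B}}{2z_{\min}}\ln r+O(1)$, and (9) yields $r(t_{\rm B})\asymp u_0^{-2z_{\min}(1/\mu_{\rm B}-1/\mu_{\rm A})}$. Finally, $\dot r\asymp re^{-z_{\min}r}$ gives $\ln t_{\rm B}\asymp r(t_{\rm B})$. ∎

## C Deep Intermediate and Late Fusion Linear Networks

From now on $p=L_f\ge3$ and $q=L-p$.

### C.1 Balancing Properties

A *chain* of depth $k$ is a tuple $V=(V^1,\dots,V^k)$ of composable matrices, the last of which is a row. Define
$$g_k=1,\qquad g_{l-1}=V^{l\top}g_l,\qquad w(V)=g_0,\qquad n_l=g_l/\|g_l\|,$$
$$R^l=(I-n_ln_l^\top)V^l,\qquad D(V)=\big(V^lV^{l\top}-(V^{l+1})^\top V^{l+1}\big)_{l<k}.$$
The gradient of $w(V)\cdot e$ with respect to $V^l$ is $g_l(V^{l-1}\cdots V^1e)^\top$. Substitution shows that motion along this gradient leaves $D$ unchanged, for every $e$.

**Lemma 2.** There is $\eta_0>0$, depending only on the architecture, such that if $V\ne0$ and $\|D\|\le\delta^2\le\eta_0\|V\|^2$, then
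$$\|V^l\|\asymp\|V\|,\qquad\|g_l\|\asymp\|V\|^{k-l},\qquad\|R^l\|\lesssim\delta .$$

*Proof.* Taking traces gives $\|V^l\|^2=\|V\|^2/k+O(\delta^2)$. Let $\sigma_l=\|V^{l\top}n_l\|=\|g_{l-1}\|/\|g_l\|$, so $\sigma_k=\|V^k\|$. Since $n_{l+1}^\top V^{l+1}n_l=\sigma_{l+1}$,
$$\sigma_l^2\ge\|V^{l+1}n_l\|^2-\delta^2\ge\sigma_{l+1}^2-\delta^2 .$$
By downward induction, all $g_l$ are nonzero and $\|R^l\|^2=\|V^l\|^2-\sigma_l^2=O(\delta^2)$. ∎

The next lemma shows that an aligned chain keeps growing while its error signal stays in a cone. For a unit vector $v$, put $\kappa=n_1^\top V^1v$. Note that $\kappa\le\|V^1\|\le\|V\|$.

**Lemma 3.** For each $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Suppose that on a time interval
$$\dot V=\Lambda(t)\big(\nabla_V[w(V)\cdot e(t)]+\xi(t)\big),$$
where $\Lambda\ge0$, $v\cdot e\ge\gamma$, $\|e\|\le1/\gamma$ and $\|\xi\|\le\eta\|V\|^{k-1}$. Suppose that initially $\kappa\ge\gamma\|V\|>0$ and $\|D\|\le\eta\|V\|^2$. Then throughout the interval
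$$\|V\|\asymp\kappa,\qquad\|g_l\|\asymp\kappa^{k-l},\qquad\dot\kappa\asymp\Lambda\kappa^{k-1},$$
with constants depending only on $\gamma$ and the architecture. Consequently, for each $j<k-2$ and all $t'\le t''$ in the interval,
$$\int_{t'}^{t''}\Lambda\|V\|^j\,dt\lesssim\kappa(t')^{j+2-k}.\tag{10}$$

*Proof.* Take $\eta<\eta_1\le\eta_0$, and work up to the first time at which $\|D\|=\eta_1\|V\|^2$. We have $\|\dot V\|\lesssim\Lambda\|V\|^{k-1}$, and Lemma 2 gives $\|\dot n_1\|\lesssim\|\dot V\|/\|V\|$. Since $\dot n_1\perp n_1$,
$$\dot\kappa=n_1^\top\dot V^1v+\dot n_1^\top R^1v=\Lambda\big(\|g_1\|\,v\cdot e+O(\sqrt{\eta_1}\,\|V\|^{k-1})\big).$$
Fix $\eta_1$ small enough that $\dot\kappa\asymp\Lambda\|V\|^{k-1}$. Then $\|\dot V\|\lesssim\dot\kappa$, so $\|V\|\asymp\kappa$.

Only $\xi$ changes $D$. Hence $\|\dot D\|\lesssim\eta\Lambda\|V\|^k\lesssim\eta\kappa\dot\kappa$, and $\|D\|\lesssim\eta\kappa^2$. For small $\eta$, the stopping condition is never met. ∎

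In the fusion network, $V$ will denote the chain through modality A, namely $(W_{\rm A}^1,\dots,W_{\rm A}^p,W^{p+1},\dots,W^L)$. Put
$$u=\|V^1\|,\qquad b=\|\theta_{\rm B}\|,\qquad\delta=u_0+b,\qquad n=n_p .$$
Under (2), $D(V)$ is conserved once $W_{\rm B}^pW_{\rm B}^{p\top}$ is added to its $p$th component, when $p<L$. So $\|D(V)\|\lesssim\delta^2$. Fix $K_0$ such that Lemma 2 applies whenever $u\ge K_0\delta$.

**Lemma 4.** Under (2), whenever $u\ge K_0\delta$,
$$\|\dot n\|\lesssim\delta u^{L-3}\|e_{\rm A}\|+u^{q-2}b^p\|e_{\rm B}\|.$$

*Proof.* If $q=0$, then $n=1$. Otherwise let $P=I-nn^\top$ and
$$h=V^p\cdots V^1e_{\rm A}+W_{\rm B}^p\cdots W_{\rm B}^1e_{\rm B}.$$
By (2),
$$\dot g_p=\|g_{p+1}\|^2h+(V^{p+1})^\top\dot g_{p+1},\qquad\|\dot g_{p+1}\|\lesssim u^{2q-3}\|h\|.$$
Both $PV^p=R^p$ and $P(V^{p+1})^\top=P(R^{p+1})^\top$ are $O(\delta)$. Therefore
$$\|P\dot g_p\|\lesssim\delta u^{2q+p-3}\|e_{\rm A}\|+u^{2q-2}b^p\|e_{\rm B}\|.$$
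Divide by $\|g_p\|\asymp u^q$. ∎

### C.2 When Is the First Modality Learned?

We use three published facts.

1. The gradient flow of an analytic function on a sphere converges to a critical point (Łojasiewicz, 1984).
2. For a smooth diffeomorphism of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019).
3. Let $\mathcal E$ be a manifold of equilibria of a smooth vector field. Suppose that at each point of $\mathcal E$ the linearization has $\dim\mathcal E$ zero eigenvalues, and all its other eigenvalues have negative real part. Then orbits starting near $\mathcal E$ converge to points of $\mathcal E$, and the limit map is a $C^1$ retraction (Fenichel, 1979).

**Lemma 5.** Let $F$ be a nonzero harmonic homogeneous polynomial of degree $k\ge3$. Almost every solution of $\dot\vartheta=\nabla F(\vartheta)$ reaches $\{F>0\}$. Each solution that does so blows up in finite time, and its direction converges to a critical point of $F$ on the unit sphere at which $F>0$.

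*Proof.* Let $Z$ be the set of points in a closed ball about the origin whose forward orbits stay in $\{F\le0\}$. Since $\frac{d}{dt}\|\vartheta\|^2=2kF$, this set is compact and forward invariant. The time-one map $\Phi$ preserves volume because $F$ is harmonic. So $\Phi(Z)$ has full measure in $Z$, and $\int_ZF\circ\Phi=\int_ZF$. But $F\circ\Phi>F$ outside the null set $\{\nabla F=0\}$. Hence $Z$ is null.

In the time $ds=\|\vartheta\|^{k-2}dt$, the direction $\omega$ follows gradient ascent on the sphere, and $\frac{d}{ds}\ln\|\vartheta\|=kF(\omega)$. Once $F>0$, the norm grows exponentially in $s$, so $s\to\infty$ in finite time $t$. Fact 1 gives convergence of $\omega$. ∎

**Lemma 6.** Let $F(V)=\mu\cdot w(V)$ on chains of depth $k\ge3$, with $\mu\ne0$. Its critical points on the unit sphere with $F>0$ form the compact manifold
$$\mathcal N=\big\{V^l=k^{-1/2}n_ln_{l-1}^\top:\ \|n_l\|=1,\ n_0=\mu/\|\mu\|,\ n_k=1\big\}.$$
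The spherical Hessian is negative definite normal to $\mathcal N$. On $\mathcal N$, $D=0$ and $\kappa=k^{-1/2}v\cdot\mu/\|\mu\|$.

*Proof.* Let $h_l=V^l\cdots V^1\mu$. Criticality reads $\lambda V^l=g_lh_{l-1}^\top$, with $\lambda=kF>0$. Applying this to $h_{l-1}$ shows that $h_l$ is a positive multiple of $g_l$. Pairing it with $V^l$ gives $\lambda\|V^l\|^2=F$. So $V\in\mathcal N$. The converse and the values of $D$ and $\kappa$ follow by substitution.

Choose coordinates in which each $n_l$ is the first basis vector. Perturb $V^l$ by $\begin{pmatrix}a_l&\phi_l^\top\\ \zeta_l&Z_l\end{pmatrix}$, where tangency to the sphere means $\sum a_l=0$. The quadratic part of $F-\frac\lambda2\|V\|^2$ is
$$-\frac\lambda2\Big(2\sum_la_l^2+\|\phi_1\|^2+\sum_{l<k}\|\phi_{l+1}-\zeta_l\|^2+\sum_{l<k}\|Z_l\|^2\Big).$$
Its kernel is the tangent space of $\mathcal N$. ∎

Let $f_M=\frac12\mu_M\cdot w_M$ and $f=f_{\rm A}+f_{\rm B}$. For a unit vector $n$, let $F_n(\theta_{\rm B})=n^\top W_{\rm B}^p\cdots W_{\rm B}^1\mu_{\rm B}$. These polynomials are nonzero by separability. They are harmonic because they are affine in each coordinate.

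**Lemma 7.** For almost every $\theta_0$, the ascent flow of $f$ from $\theta_0$ blows up at a finite time $T_*$. The modalities can be named so that, as time tends to $T_*$:

- $\|V\|\to\infty$, and $V/\|V\|$ converges to a point of $\mathcal N$ (for $\mu=\mu_{\rm A}$), so $n$ has a limit $n_*$;
- the weights of branch B converge to a finite limit $\vartheta_*$.

Moreover, the ascent flow of $F_{n_*}$ from $\vartheta_*$ reaches $\{F_{n_*}>0\}$.

*Proof. One branch dominates.* By Lemma 5, almost every solution blows up with a limiting direction at which $\nabla f=\lambda\vartheta$ and $\lambda>0$. Suppose both branch norms $a_{\rm A},a_{\rm B}$ are positive there. Euler's identity gives $pf_M=\lambda a_M^2>0$. Rescale the branches by $\sqrt{1+s/a_{\rm A}^2}$ and $\sqrt{1-s/a_{\rm B}^2}$. This curve stays on the sphere, and along it $f$ equals
$$f_{\rm A}(1+s/a_{\rm A}^2)^{p/2}+f_{\rm B}(1-s/a_{\rm B}^2)^{p/2}.$$
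The second derivative at $s=0$ is positive because $p>2$. Fact 2, applied to the time-one map on the sphere, excludes such limits for almost every $\theta_0$. So exactly one branch is nonzero in the limit. Call it A. Lemma 6 then identifies the limit of $V/\|V\|$.

*The other branch converges.* Put $\rho=1/\|V\|$, $\omega=\rho V$ and $ds=\rho^{2-L}dt$. With $X=\nabla f_{\rm A}(\omega)+\rho^p\nabla_Vf_{\rm B}(\omega,\vartheta_{\rm B})$, homogeneity gives the smooth system
$$\omega'=(I-\omega\omega^\top)X,\qquad\rho'=-\rho\,\omega\cdot X,\qquad\vartheta_{\rm B}'=\rho^{p-2}\nabla_{\vartheta_{\rm B}}f_{\rm B}(\omega,\vartheta_{\rm B}).\tag{11}$$
Write $b=\|\vartheta_{\rm B}\|$. We know that $\rho\to0$ and $\rho b\to0$. Hence $(\ln\rho)'\to-\lambda$ and $s\to\infty$. Also $|b'|\lesssim(\rho b)^{p-2}b$. It follows that $\rho b$ decays exponentially in $s$, that $b$ is bounded, and that $\vartheta_{\rm B}$ converges.

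*The limit is generic.* The set $\mathcal E=\{\omega\in\mathcal N,\ \rho=0,\ \vartheta_{\rm B}\text{ arbitrary}\}$ consists of equilibria of (11). The linearization there is block triangular. Its diagonal blocks are the spherical Hessian of $f_{\rm A}$, the scalar $-\lambda$, and zero. By Lemma 6, Fact 3 applies.

A $C^1$ retraction onto $\mathcal E$ is a submersion near $\mathcal E$. Composing with finite-time flow maps, the limit map is a submersion on the whole open set of points that converge to a point of $\mathcal E$. So null subsets of $\mathcal E$ have null preimages. By Lemma 5 and Fubini's theorem, the points of $\mathcal E$ at which the last claim fails form a null set. ∎

**Lemma 8.** Assume separability. For $\theta_0$ as in Lemma 7 and small $u_0$, we have $t_{\rm A}<t_{\rm B}$, $u(t_{\rm A})\asymp1$, and $\mathcal L(t_{\rm A})\le\ln2-c$ for a constant $c>0$. As $u_0\to0$,
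$$u_0^{L-2}t_{\rm A}\to T_*,\qquad\theta_{\rm B}(t_{\rm A})/u_0\to\vartheta_*,\qquad n(t_{\rm A})\to n_* .$$

*Proof.* We have $e_M=\mu_M/2+O(\|w_{\rm A}\|+\|w_{\rm B}\|)$. So $\theta(u_0^{2-L}T)/u_0$ converges to the ascent flow of $f$, uniformly for $T$ in compact subsets of $[0,T_*)$.

By separability and compactness, every small enough $\gamma$ satisfies $v_{\rm A}\cdot e_{\rm A}\ge\gamma$ and $\|e_{\rm A}\|\le1/\gamma$ whenever $\|w_{\rm A}\|,\|w_{\rm B}\|\le1$. Fix such a $\gamma$ with $2\gamma\le L^{-1/2}v_{\rm A}\cdot\mu_{\rm A}/\|\mu_{\rm A}\|$.

Take $T$ close to $T_*$, then $u_0$ small, and set $t_1=u_0^{2-L}T$. By Lemmas 6 and 7, the initial conditions of Lemma 3 hold at $t_1$ with $v=v_{\rm A}$. Also $\kappa(t_1)\ge Ku_0$, where $K=K(T)\to\infty$ as $T\to T_*$. The constants below do not depend on $T$.

Continue until the first of the events
$$\|w_{\rm A}\|=1,\qquad\|w_{\rm B}\|=1,\qquad\|\theta_{\rm B}/u_0-\vartheta_*\|=1,\qquad\|V\|=Ku_0/2 .$$
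Until then $b\lesssim u_0$. The contribution of B to $\dot V$ is $O(b^p\|V\|^{q-1})=O(K^{-p}\|V\|^{L-1})$. So Lemma 3 applies with $\Lambda=1$. It gives $Ku_0\le\kappa\le u\asymp\|V\|\lesssim1$, and hence $\|w_{\rm B}\|\lesssim u_0^p$.

By (10) and Lemma 4, the elapsed time is $O((Ku_0)^{2-L})$, and
$$\int\|\dot\theta_{\rm B}\|\,dt\lesssim u_0^{p-1}(Ku_0)^{2-p}=u_0K^{2-p},\qquad\int\|\dot n\|\,dt\lesssim K^{-1}.$$
For $T$ near $T_*$, the first event is therefore $\|w_{\rm A}\|=1$, at which $u\asymp\kappa\asymp1$. Letting $u_0\to0$ and then $T\to T_*$ proves the three limits.

Finally, $-\dot{\mathcal L}\ge\|\dot V^1\|^2=\|g_1\|^2\|e_{\rm A}\|^2\gtrsim\kappa^{L-1}\dot\kappa$ on $[t_1,t_{\rm A}]$. So the loss falls by a constant from its value $\ln2+o(1)$. ∎

### C.3 How Long Does the Second Modality Wait?

We now prove Theorem 2. Assume separability, margin exponent $\alpha$, and either independence or bounded inputs. Lemma 8 gives the estimate for $t_{\rm A}$.

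By convexity, $\mathcal L\ge\ln2-\frac12(\mu_{\rm A}\cdot w_{\rm A}+\mu_{\rm B}\cdot w_{\rm B})$. Since the loss decreases, Lemma 8 gives a constant $r_0\in(0,1)$ with
$$\|w_{\rm A}\|+\|w_{\rm B}\|\ge2r_0\qquad(t\ge t_{\rm A}).\tag{12}$$
Let $t_e\le\infty$ be the first time after $t_{\rm A}$ at which $\|w_{\rm B}\|=1$, $r=r_0$ or $u=K_0\delta$. Define
$$s=1+t-t_{\rm A},\qquad S=\int_{t_{\rm A}}^t\|g_p\|\,G\,dt .$$
With $S$ as the time variable, branch B obeys
$$\frac{d\theta_{\rm B}}{dS}=\nabla_{\theta_{\rm B}}\big[n^\top W_{\rm B}^p\cdots W_{\rm B}^1e\big]\Big|_{e=e_{\rm B}/G}.\tag{13}$$

**Lemma 9.** For $t_{\rm A}\le t\le t_e$,
$$s\asymp u^{\alpha L+2},\qquad G\asymp\mathcal L\asymp u^{-\alpha L},\qquad1+S\asymp u^{q+2},\qquad\int_t^{t_e}u^{L-3}\|e_{\rm A}\|\,dt\lesssim\frac1{u(t)} .$$
In particular, $S$ is unbounded if $t_e=\infty$.

*Proof.* Lemma 2 gives $r\asymp u^L$. By (7), $u\dot u=w_{\rm A}\cdot e_{\rm A}\lesssim u^{-\alpha L}$, so $u^{\alpha L+2}\lesssim s$. Again by (7),
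$$-\dot{\mathcal L}\ge\|\dot V^1\|^2\asymp u^{2L-2}\|e_{\rm A}\|^2\gtrsim\mathcal L^2/u^2 .$$
Thus $\frac{d}{dt}\mathcal L^{-1}\gtrsim s^{-2/(\alpha L+2)}$. Integrating, and using $\mathcal L(t_{\rm A})<1$,
$$u^{-\alpha L}\lesssim G\lesssim\mathcal L\lesssim s^{-\alpha L/(\alpha L+2)}\lesssim u^{-\alpha L}.$$
This proves the first two claims. Integrating $\dot S\asymp s^{(q-\alpha L)/(\alpha L+2)}$ proves the third.

For the last claim, the arithmetic–geometric mean inequality gives
$$u^{L-3}\|e_{\rm A}\|\le\frac{u^{2L-3}\|e_{\rm A}\|^2}{\mathcal L}+\frac{\mathcal L}{u^3}\lesssim-\dot{\mathcal L}\,\mathcal L^{\frac1{\alpha L}-1}+s^{-1-\frac1{\alpha L+2}} .$$
Each term on the right has integral $O(1/u(t))$. ∎

**Lower bound.** Consider an initial part of $[t_{\rm A},t_e]$ on which
$$b\lesssim u_0,\qquad S\lesssim u_0^{2-p},\tag{14}$$
with any fixed constants. There $u\gtrsim1$ and $u^q\lesssim u^{q+2}\lesssim u_0^{2-p}$. Hence $\|w_{\rm B}\|\lesssim u^qb^p\lesssim u_0^2$. By (12), none of the three conditions defining $t_e$ can occur on this part when $u_0$ is small.

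By (13) and Lemma 1, $|db/dS|\lesssim b^{p-1}$. So (14) holds until $S=\tau_0u_0^{2-p}$, for a small constant $\tau_0>0$. This value of $S$ is therefore reached before $t_e\le t_{\rm B}$. Lemma 9 gives
$$t_{\rm B}-t_{\rm A}\gtrsim u_0^{-(p-2)(\alpha L+2)/(q+2)} .$$

**Upper bound.** Now assume independence. We first follow branch B while it is of order $u_0$.

While (14) holds, Lemmas 1, 4 and 9 give
$$\int\|\dot n\|\,dt\lesssim u_0+u_0^pS\lesssim u_0 .$$
By (6), $e_{\rm B}/G=\mu_{\rm B}+O(u_0^2)$. In the time $\tau=u_0^{p-2}S$, equation (13) for $\vartheta_{\rm B}=\theta_{\rm B}/u_0$ therefore reads
$$\frac{d\vartheta_{\rm B}}{d\tau}=\nabla F_{n_*}(\vartheta_{\rm B})+o(1),\qquad\vartheta_{\rm B}(0)=\vartheta_*+o(1).$$
By Grönwall's inequality, $\vartheta_{\rm B}$ converges to the ascent flow of $F_{n_*}$ from $\vartheta_*$ on every interval $[0,\tau_1]$ before that flow blows up. On such an interval (14) remains valid.

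Consider the chain $U=(W_{\rm B}^1,\dots,W_{\rm B}^{p-1},n_*^\top W_{\rm B}^p)$. From here on, $\kappa$ refers to $U$ and $v=v_{\rm B}$. In the limiting flow, $U$ performs gradient ascent on $\mu_{\rm B}\cdot w(U)$, and by Lemma 7 it reaches a positive value. By Lemmas 5 and 6, its direction converges to a point with $D=0$ and $\kappa=p^{-1/2}v_{\rm B}\cdot\mu_{\rm B}/\|\mu_{\rm B}\|>0$.

Choose $\gamma$ below this value of $\kappa$, and small enough that $e=e_{\rm B}/G$ meets the conditions of Lemma 3 whenever $\|w_{\rm B}\|\le1$. Lemma 1 permits this. Then fix $\tau_1>0$ so that, for small $u_0$, the initial conditions of Lemma 3 hold for $U$ at the time $t_2$ when $\tau=\tau_1$. At that time
$$S\asymp u_0^{2-p},\qquad\kappa\asymp u_0,\qquad u\to\infty\ \text{ as }u_0\to0 .$$

Next we follow B until it is learned. Continue from $t_2$ until $t_e$, or until $\|n-n_*\|=\eta'$, or until $\|U\|=\kappa(t_2)/2$. Here $\eta'$ is a small constant.

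The difference $\|W_{\rm B}^p\|^2-\|W_{\rm B}^1\|^2$ is conserved, so $b\lesssim\|U\|+u_0\lesssim\|U\|$. By (13), $U$ satisfies the equation in Lemma 3 with $\Lambda=\dot S$ and $\|\xi\|\lesssim\eta'\|U\|^{p-1}$. For small $\eta'$ the lemma applies, and
$$b\asymp\kappa,\qquad\frac{d\kappa}{dS}\asymp\kappa^{p-1},\qquad\|w_{\rm B}\|=\|g_p(V)\|\,\big\|w(U)+O(\eta'b^p)\big\|\asymp u^q\kappa^p .$$

We check that only $\|w_{\rm B}\|=1$ can end this interval.

- Since $\kappa$ increases, $\|U\|\ge\kappa(t_2)$.
- Since $\|w_{\rm B}\|\le1$, we have $b\lesssim1$. Lemma 9 gives $u\gtrsim u(t_2)\to\infty$. So $r>r_0$ and $u>K_0\delta$.
- We have $\int\kappa^p\,dS\asymp\int\kappa\,d\kappa\lesssim1$. Lemmas 4 and 9 then bound the total motion of $n$ after $t_2$ by $O(u(t_2)^{-1}+u(t_2)^{-2})=o(1)$. So $\|n-n_*\|=o(1)$.

By (10) with $j=0$, $S$ increases by at most $O(\kappa(t_2)^{2-p})=O(u_0^{2-p})$ on this interval. Hence $t_e$ is finite, $t_e=t_{\rm B}$, and $S(t_{\rm B})\asymp u_0^{2-p}$. Lemma 9 gives $u(t_{\rm B})\asymp u_0^{-(p-2)/(q+2)}$, and (4) and (5) follow. ∎

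## D Permanent Unimodal Bias

We prove Theorem 3. In the proof of Lemma 8, take $\gamma$ small enough that also $v_{\rm A}\cdot z_{\rm A}\ge\gamma$ and $\|z_M\|\le1/\gamma$ almost surely. That proof applies Lemma 3 to $V$ on $[t_1,t_{\rm A}]$ and ends with $\kappa(t_{\rm A})\asymp1$. We extend this application beyond $t_{\rm A}$.

For $t\ge t_{\rm A}$, set $\Lambda=\langle\pi_t\rangle$ and $e=e_{\rm A}/\Lambda$. Where $\Lambda=0$ the weights do not move, and we set $e=v_{\rm A}$ and $\xi=0$. For every choice of sample weights,
$$v_{\rm A}\cdot e\ge\gamma,\qquad\|e\|\le1/\gamma,\qquad\|e_{\rm B}\|\le\Lambda/\gamma .$$

Continue until $b=(\|\vartheta_*\|+1)u_0$ or $\|V\|=\kappa(t_{\rm A})/2$. Until then, B contributes a perturbation $\|\xi\|\lesssim b^p\|V\|^{q-1}\lesssim u_0^p\|V\|^{L-1}$. So Lemma 3 still applies. In particular $\kappa$ does not decrease, which excludes the second event.

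Since $q<L-2$, estimate (10) gives
$$\|\theta_{\rm B}(t)-\theta_{\rm B}(t_{\rm A})\|\lesssim c\,u_0^{2-p}\,u_0^{p-1}\int_{t_{\rm A}}^t\Lambda\|V\|^q\,dt\lesssim c\,u_0 .$$
The implied constant does not depend on $c$, $\pi_t$ or $\beta_t$. Because $b(t_{\rm A})/u_0\to\|\vartheta_*\|$, a small $c$ excludes the first event too.

Thus $b\lesssim u_0$ at all times, and
$$\frac{\|w_{\rm B}\|}{\|w_{\rm A}\|}\lesssim\frac{u_0^p\,\kappa^q}{\kappa^L}\lesssim u_0^p .$$
∎
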